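# The Price of Beating Next-Token Prediction: Tight Computational-Statistical Tradeoffs under Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

On sequences of length $H$, next-token prediction with the logarithmic loss can be worse than the best model in a misspecified class by a factor $C_{\mathrm{apx}}=\Theta(H)$. Rohatgi et al. (2025) proposed that efficient algorithms cannot do much better, but their computational lower bound is sub-polynomial in $H$. Jiang et al. (2026) then achieved $O(\sqrt H)$ for linear models, using a sample size proportional to the ambient dimension. We prove that the linear barrier does hold at the sample sizes where next-token prediction works.

We show: **(1)** Assuming sparse LPN, there is an explicit class of autoregressive linear models on which the log-loss achieves $C_{\mathrm{apx}}=O(H)$ from $\widetilde O(m)\cdot\mathrm{poly}(H)$ trajectories, while *every* polynomial-time learner using $m^{2-\delta}$ trajectories suffers $C_{\mathrm{apx}}=\Omega(H)$. This includes improper and interactive learners. **(2)** The threshold is sharp: at $m^{2+o(1)}$ trajectories, the best polynomial-time factor is $\Theta(\sqrt H)$. **(3)** When the parameter set is accessed through a projection oracle, the linear barrier is unconditional, and beating it can require exponentially more data.

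## 1 Introduction

Autoregressive models are trained one token at a time and judged on whole sequences. If the data come from a model in the class, the log-loss learns the sequence distribution with no explicit dependence on the horizon $H$ (Foster et al., 2024). If they do not, a small modeling error can be multiplied by $H$. We ask whether this *error amplification* is a defect of the training objective or a cost that any efficient method must pay.

### 1.1 Error Amplification under Misspecification

Let $\pi^\star$ be an expert and $\Pi$ a model class. Write $\mathbb P^\pi$ for the law of the context and tokens under $\pi$. Following Rohatgi et al. (2025), we seek $\widehat\pi$ with

$$
D^2_{\mathsf H}(\mathbb P^{\widehat\pi},\mathbb P^{\pi^\star})\le \varepsilon+C_{\mathrm{apx}}\cdot \mathsf{OPT},\qquad \mathsf{OPT}:=\min_{\pi\in\Pi}D^2_{\mathsf H}(\mathbb P^{\pi},\mathbb P^{\pi^\star}). \tag{1}
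$$

They show that the inefficient $\rho$-estimator (Baraud and Birgé, 2018) achieves $C_{\mathrm{apx}}=O(1)$, and that token-level objectives suffer $\Omega(H)$. They call the latter the *next-token prediction barrier*. For general polynomial-time learners of autoregressive linear models, they rule out only factors $e^{(\log H)^{1-\Omega(1)}}$.

For binary linear models in dimension $d$, Jiang et al. (2026) give a polynomial-time learner with $C_{\mathrm{apx}}=O(\sqrt H)$ that uses $\widetilde O(d/\varepsilon)$ trajectories. They prove a matching lower bound for proper learners, and leave unrestricted learners open.

### 1.2 Our Question: Beating the Barrier without More Data

The $\sqrt H$ result may suggest that the barrier is an artifact of the log-loss. However, the sample complexity of the log-loss is governed by the metric entropy of $\Pi$, which can be far smaller than $d$. The same is true of the $\rho$-estimator, and Rohatgi et al. pose their question with this benchmark in mind. We therefore ask: *can a polynomial-time learner improve on next-token prediction using a comparable amount of data?*

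### 1.3 Contributions

**A linear barrier for efficient learners (Section 3).** Our testbed is the class of bilinear models, which has entropy $m$ and dimension $d=m^2$. With logits bounded by $B$, the log-loss achieves $C_{\mathrm{apx}}=O(BH)$. Under sparse LPN, every polynomial-time learner with $m^{2-\delta}$ trajectories suffers $\Omega(BH)$.

**A sharp threshold (Section 4).** We also show that $\sqrt H$ is optimal for all polynomial-time learners at the sample size used by Jiang et al. For $B=1$, fixed $H$, and $m\to\infty$, the optimal factors are:

| Number of trajectories | Unbounded computation | Polynomial time |
|---|---|---|
| $m\log^2m\le n\le m^{2-\delta}$ | $O(1)$ | $\Theta(H)$ |
| $m^2\log m\le n\le m^{2+o(1)}$ | $O(1)$ | $\Theta(\sqrt H)$ |

**An unconditional barrier (Section 5).** In the oracle framework used by both earlier papers, beating the log-loss requires $d/\mathrm{poly}(H)$ trajectories, even when the entropy is $\mathrm{poly}(H,\log d)$.

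The lower bounds are our contribution, and the upper bounds follow from earlier work. By Jiang et al., any $\Omega(H)$ bound for linear models must restrict the sample size. We do not determine the best factor for improper learners with an arbitrary polynomial number of samples.

## 2 Problem Setting: Autoregressive Linear Models of Low Entropy

**Basic notation.** We write $D^2_{\mathsf H}(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, so that $D_{\mathsf{TV}}^2\le D^2_{\mathsf H}\le 2D_{\mathsf{TV}}$. Logarithms are natural, and $\lesssim$ hides absolute constants.

**Models.** Tokens lie in $\{\pm1\}$. A class $\Pi=\{\pi_\theta:\theta\in\Theta\}$ is given by a closed convex set $\Theta\subseteq[-1,1]^d$ and a feature map with $\|\phi\|_1\le B$, where $B\geq1$ is an integer:

$$
\pi_{\theta,h}(a_h\mid x,a_{1:h-1})\propto\exp\langle\theta,\phi(x,a_{1:h})\rangle .
$$

Our $B$ plays the role of $B_{\mathsf{dot}}$ in Rohatgi et al. When $B=1$, the norm bounds of their Theorem 5.3 and of Jiang et al. hold. An *instance* consists of a class, a context distribution, and an arbitrary expert.

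**Definition 2.1.** The set $\Theta$ has *entropy $m$* if, for every $r\in(0,1)$, it contains an $\ell_\infty$-cover of radius $r$ whose log-cardinality is $\lesssim mr^{-2}\log(2d/r)$.

A *bilinear* instance has $d=m^2$ and

$$
\Theta_m=\{\theta\in\mathbb R^{m\times m}:\ \theta_{ij}=\langle u_i,v_j\rangle\text{ for some vectors with }\|u_i\|_2,\|v_j\|_2\le1\}.
$$

This is the max-norm ball used in matrix factorization (Srebro and Shraibman, 2005). It has entropy $m$ (Appendix B). It consists of the off-diagonal blocks of positive semidefinite matrices with diagonal at most one, so convex optimization over it takes polynomial time.

**Learners.** An *offline* learner receives i.i.d. trajectories from $\mathbb P^{\pi^\star}$. An *online* learner, such as DAgger (Ross et al., 2011), receives a fresh context in each episode. At each step it sees one action drawn from the expert at the current state, and then executes an action of its choice. Online learners can simulate offline ones.

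The output may be any policy, represented by samplers for $\widehat\pi_1,\dots,\widehat\pi_H$. For a polynomial-time learner, these samplers must also run in polynomial time. A learner *has factor $C_{\mathrm{apx}}$* on a family of instances if, on each of them, (1) holds with $\varepsilon=1/100$ and probability at least $2/3$.

### 2.1 Baseline Guarantees

**Proposition 2.2.** Suppose $\Theta$ has entropy $m$, and let $\varepsilon\in(0,1)$. Each of the following achieves (1) with probability at least $9/10$.

1. Next-token prediction with the log-loss, with $C_{\mathrm{apx}}=O(BH)$, from $O(mB^2H^2\varepsilon^{-3}\log(2dBH/\varepsilon))$ trajectories.
2. The $\rho$-estimator on a cover of $\Theta$, with $C_{\mathrm{apx}}=O(1)$, from the same number of trajectories.
3. For $B=1$, the learner of Jiang et al. (2026, Theorem 1), with $C_{\mathrm{apx}}=O(\sqrt H)$, from $O(d\log(2+H)/\varepsilon)$ trajectories.

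Given access to $\phi$ and to projections onto $\Theta$, the first and third run in polynomial time.

## 3 A Linear Barrier for Efficient Learners

Let $\mathbb F$ be a finite field of characteristic two. A *$k$-sparse equation* is a pair $(\mathbf c,y)$, where $\mathbf c\in\mathbb F^N$ is uniform among vectors with exactly $k$ nonzero entries.

- In the *null* model, $y$ is uniform in $\mathbb F$.
- In the *planted* model, all equations share a uniform secret $s\in\mathbb F^N$. Independently for each equation, $y=\langle\mathbf c,s\rangle$ with probability $\kappa$, and $y$ is uniform otherwise.

**Assumption 3.1 (Sparse LPN).** For all constants $k\ge3$ and $\kappa\in(0,1)$, no randomized $\mathrm{poly}(N)$-time algorithm given $N^{(k-1)/2}$ equations distinguishes the two models with advantage $1/2$ for all large $N$. We use two versions:

- **(a)** $\mathbb F=\mathbb F_2$.
- **(b)** $|\mathbb F|\le N$ is any efficiently computable power of two.

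Version (a) is the usual hardness of noisy $k$-XOR below the $N^{k/2}$ threshold (Feige, 2002; Alekhnovich, 2003), which is supported by sum-of-squares lower bounds (Kothari et al., 2017). For larger fields, see Dao et al. (2023) and Kocurek and Manohar (2025). We need (b) only to let $H$ grow polynomially with $m$.

**Theorem 3.2 (Main theorem).** Suppose Assumption 3.1(a) holds. Fix $\delta\in(0,1)$ and integers $H\ge10^6$, $B\ge1$. Then **no $\mathrm{poly}(m)$-time online learner using at most $m^{2-\delta}$ episodes has the following guarantee** for all large $m$. On every bilinear instance in which $\pi^\star$ equals a member of $\Pi$ outside a set of contexts of probability at most $1600/(BH)$, its output satisfies

$$
D_{\mathsf{TV}}(\mathbb P^{\widehat\pi},\mathbb P^{\pi^\star})\le0.9
$$

with probability at least $2/3$. In particular, no such learner has factor $BH/20000$.

Under Assumption 3.1(b), for every sufficiently small rational $\zeta>0$, the same holds for learners that need only handle horizons $m^{\zeta/2}\le H\le m^\zeta$.

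**Implications.** By Proposition 2.2, the log-loss has the optimal dependence on both $H$ and $B$ among polynomial-time learners with subquadratic sample complexity. Sequence-level objectives, larger output classes, and online interaction cannot improve it by more than a constant.

Total variation is the worst-case regret over trajectory rewards in $[0,1]$. So the learner incurs regret $0.9$ for some reward, although a member of $\Pi$ has regret $O(1/(BH))$ for every reward.

**Proof overview.** The hidden parameter is a sign matrix $\theta^\circ=uv^\top$. Each trajectory contains many noisy signed entries of $\theta^\circ$, all sharing one hidden bias $\beta$. Usually $\beta$ is a small positive number, and then the tokens follow a bilinear model exactly. With probability $\Theta(1/(BH))$ we instead have $\beta=-1/2$, which makes $\mathbb E\beta=0$. The first moment of the data therefore vanishes. The second moment reveals $\theta^\circ\otimes\theta^\circ$, but this is a tensor of order four, for which efficient methods need about $m^2$ observations.

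The main task is to produce this lopsided bias from sparse LPN without knowing its value. We discard part of each equation, which multiplies the remaining part by an unknown sign. Within a trajectory, we draw the discarded parts from a *subgroup* of size $q$. The unknown signs then form a character of that subgroup. Its average over nonzero elements is $-1/(q-1)$, unless the character is trivial, when it is $1$. After scaling, this is the required law of $\beta$. The proof is in Appendix C.

## 4 The Tradeoff at the Quadratic Threshold

Once $n$ exceeds the ambient dimension $m^2$, the factor $O(\sqrt H)$ becomes achievable. Improper learning gives no further gain at this sample size.

**Theorem 4.1.** Suppose Assumption 3.1(a) holds, and fix integers $H\ge10^6$, $B\ge1$. There is $\delta=\delta(B,H)>0$ such that no $\mathrm{poly}(m)$-time offline learner using at most $m^{2+\delta}$ trajectories has factor $B\sqrt H/4000$ on bilinear instances for all large $m$.

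The table in Section 1.3 follows from Proposition 2.2 and Theorems 3.2 and 4.1.

**Proof overview.** The same character sum expresses a parity, with probability $1-1/q$, as a signed sum of $q-1$ parities of less than half its length. We use the short parities as features. See Appendix D.

## 5 An Unconditional Barrier under Oracle Access

Rohatgi et al. and Jiang et al. access a general set $\Theta$ through a Euclidean projection oracle. In that framework the gap can be far more than quadratic, and no hardness assumption is needed.

**Theorem 5.1.** Let $H\ge10^6$, $B\ge1$, $d\ge16(BH)^4$, and $m\ge(BH)^2\log d$. Consider any online learner, with unlimited running time, that uses at most

$$
\frac{d}{(BH)^4}\ \text{ episodes}\qquad\text{and}\qquad\exp\Big(\frac{m}{(BH)^2\log d}\Big)\ \text{ projection queries}.
$$

There is an instance of dimension $d$ and entropy $m$ with $\mathsf{OPT}\le3200/(BH)$ on which $D_{\mathsf{TV}}(\mathbb P^{\widehat\pi},\mathbb P^{\pi^\star})>0.9$ with probability greater than $1/3$.

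**Implications.** Take $B=1$ and $m=H^2\log^3d$. The log-loss achieves $O(H)$ from $\mathrm{poly}(H,\log d)$ trajectories. Any learner that makes polynomially many queries and achieves $o(H)$ needs $d/H^4$ trajectories. Thus the linear dependence on $d$ in Jiang et al. cannot be replaced by any polynomial in the entropy.

**Proof overview.** We add $\theta^\circ$ as a hidden vertex to a known convex body and use the data from Theorem 3.2. Because $\mathbb E\beta=0$, the posterior mean of $\theta^\circ$ remains zero. No query is then correlated enough with $\theta^\circ$ to expose it. See Appendix E.

## 6 Conclusion

For autoregressive linear models, linear error amplification is the price of computational and statistical efficiency together. Giving up either one lowers it. Two questions remain:

- *Unlimited polynomial data.* Can an improper polynomial-time learner achieve $H^{1/2-\Omega(1)}$?
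- *Stronger access to the expert.* Our bounds allow one expert action per visited state. They do not cover access to the expert's probabilities.

## References

- M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.
- B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.
- Y. Baraud and L. Birgé. Rho-estimators revisited: General theory and applications. *Annals of Statistics*, 2018.
- M. Brennan and G. Bresler. Average-case lower bounds for learning sparse mixtures, robust estimation and semirandom adversaries. arXiv:1908.06130, 2019.
- A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.
- A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. *NeurIPS*, 2013.
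- Q. Dao, Y. Ishai, A. Jain, and H. Lin. Multi-party homomorphic secret sharing and sublinear MPC from sparse LPN. *CRYPTO*, 2023.
- U. Feige. Relations between average case complexity and approximation complexity. *STOC*, 2002.
- D. J. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.
- T. Jiang, H. Zhang, Y. Li, and S. Cai. Square-root error amplification in proper autoregressive learning. arXiv:2611.40738, 2026.
- N. Kocurek and P. Manohar. Spectral refutations of semirandom $k$-LIN over larger fields. arXiv:2508.18185, 2025.
- P. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.
- Refuting the noisy $k$-LIN conjecture. arXiv:2612.38101, 2026.
- D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, and D. J. Foster. Computational-statistical tradeoffs at the next-token prediction barrier: Autoregressive and imitation learning under misspecification. arXiv:2502.12465, 2025.
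- S. Ross, G. Gordon, and D. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.
- N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. *COLT*, 2005.
- Y. Xu, Y. Yuan, and R. Zhan. Autoregressive learning in joint KL: Sharp oracle bounds and lower bounds. arXiv:2605.12316, 2026.

# Part I: Additional Discussion

## A Additional Related Work

**Misspecified autoregression.** Rare trajectories that dominate the log-loss already appear in the examples of Rohatgi et al. and Jiang et al. Those examples defeat one estimator, whereas ours hide the rare trajectories from all efficient algorithms. Xu et al. (2026) obtain horizon-free factors when misspecification is measured in joint KL divergence, a benchmark that can be much larger than $\mathsf{OPT}$.

**Computational-statistical gaps.** The closest technical precedent is Brennan and Bresler (2019). They prove a quadratic sample gap for robust sparse mean estimation by reducing a variant of planted clique to imbalanced Gaussian mixtures, using rotations built from finite-field hyperplanes. We borrow the idea of a centered, imbalanced mixture, and generate it by a different reduction. Barak and Moitra (2016) connect random XOR to tensor completion. Daniely et al. (2013) use random constraint satisfaction to prove sample lower bounds for efficient improper learners. Hiding a vertex in a convex body is a classical device for oracle lower bounds (Brieden et al., 2001).

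**The hardness assumption.** We assume hardness only for uniformly random equations in characteristic two. A different conjecture, concerning expanding supports over large prime fields, was recently refuted (arXiv:2612.38101). We do not use it.

# Part II: Proofs

## B Proof of Proposition 2.2 (Baselines)

**Entropy of $\Theta_m$.** Grothendieck's inequality gives $\Theta_m\subseteq2\,\mathrm{conv}\{uv^\top:u,v\in\{\pm1\}^m\}$. Given $\theta\in\Theta_m$, sample $j=O(r^{-2}\log(2m))$ terms from such a convex combination. By Hoeffding's inequality and a union bound over entries, twice their average is within $r/2$ of $\theta$ with positive probability. There are at most $4^{mj}$ such averages. Moving the centers into $\Theta_m$ at most doubles the radius.

**Covering the policies.** If $\|\theta-\theta'\|_\infty\le\eta/(2B)$, all token log-probabilities under $\theta$ and $\theta'$ differ by at most $\eta$. Let $\mathcal N$ be the size of a cover of this radius.

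**Item 1.** We use Rohatgi et al. (2025, Theorem F.2, the full version of Theorem 4.2). It states that if $\pi^\star_h/\pi_h\le W$ throughout $\Pi$, then any $\widehat\pi\in\Pi$ whose log-likelihood is within $1$ of the maximum satisfies, with probability at least $9/10$,

$$
D^2_{\mathsf H}(\mathbb P^{\widehat\pi},\mathbb P^{\pi^\star})\lesssim H\eta+\frac{\log(eW\mathcal N)}{n}+H\log(eW)\cdot\mathsf{OPT}.
$$

Take $W=2e^{2B}$ and let $\eta$ be a small multiple of $\varepsilon/H$. The log-likelihood is concave and polynomially Lipschitz, so projected gradient ascent finds such a $\widehat\pi$.

**Item 2.** On a finite class of size $\mathcal N$, the $\rho$-estimator satisfies (1) with $C_{\mathrm{apx}}=O(1)$ and $\varepsilon\lesssim\log(2\mathcal N)/n$ (Rohatgi et al., 2025, Theorem 3.1). Passing to the cover adds $O(H\eta)$, because $D^2_{\mathsf H}$ is bounded by KL divergence.

**Item 3** is the cited theorem. ∎

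## C Proof of Theorem 3.2 (Linear Barrier)

### C.1 Parameters and Definitions

Let $q$ be the power of two in $(BH/1600,\,BH/800]$, and set

$$
\gamma=\frac1{2(q-1)},\qquad L=B(q-1),\qquad T=HL .
$$

Since $H\ge10^6$,

$$
q>625,\qquad L\gamma^2\le1,\qquad HL\gamma^2\ge200,\qquad T\le(BH)^2/800. \tag{2}
$$

An *atom* is a signed standard basis vector of $\mathbb R^d$. For $\theta^\circ\in\{\pm1\}^d$ and $|\beta|<1$, define a distribution on atoms by

$$
\nu_\beta(w)=\frac{1+\beta\langle\theta^\circ,w\rangle}{2d}.
$$

To draw a *$\theta^\circ$-batch*, set $\beta=-1/2$ with probability $1/q$ and $\beta=\gamma$ otherwise. Then output $T$ independent atoms from $\nu_\beta$. Note that $\mathbb E\beta=0$. A *null batch* consists of $T$ independent uniform atoms.

**Construction of the hard instance.** Let $Z$ be a multiple of $q$, and let $\Xi\subset[Z]$ have size $Z/q$. The instance $I(\theta^\circ,\Xi)$ generates a trajectory as follows.

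1. Draw a uniform tag $\xi\in[Z]$. Set $\beta=-1/2$ if $\xi\in\Xi$, and $\beta=\gamma$ otherwise.
2. Draw independent atoms $w_{h,t}\sim\nu_\beta$ for $h\in[H]$, $t\in[L]$, and independent uniform tokens $a_1,\dots,a_H$.
3. Let the context be $x=(\xi,(x_{h,t})_{h,t})$, where $x_{h,t}=a_hw_{h,t}$.

The expert is the conditional law of the tokens given $x$. The feature map, which does not depend on $\theta^\circ$ or $\Xi$, is

$$
\phi(x,a_{1:h})=\frac BL\,a_h\sum_{t=1}^Lx_{h,t}.
$$

It satisfies $\|\phi\|_1\le B$. The parameter set may be any closed convex $\Theta\subseteq[-1,1]^d$ containing $0$ and $\theta^\circ$. The tag serves only to handle online learners.

### C.2 Step 1: Generating Batches

**Lemma C.1.** Fix an integer $b\ge2$, and put $\ell=2b-2$, $k=\ell+2b$, $\kappa=1/2$. Suppose $BH\le N^{1/(10b)}$, and that either

- (a) $\mathbb F=\mathbb F_2$ and $q$ divides $\ell$, or
- (b) $\mathbb F=\mathbb F_q$.

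Let $m=(N(|\mathbb F|-1))^b$. A $\mathrm{poly}(N)$-time algorithm maps $N^{\ell+1/2}$ $k$-sparse equations in $(2b+1)N+O(1)$ variables to $N^\ell$ batches in dimension $m^2$. Up to total variation $o(1)$, null equations yield independent null batches. Likewise, planted equations yield independent $\theta^\circ$-batches, where $\theta^\circ=uv^\top$ and $u,v\in\{\pm1\}^m$ are determined by the secret.

**Proof.** Choose disjoint sets of variables $V_0,\dots,V_{2b}$, each of size $N$. Keep an equation if it involves $\ell$ variables from $V_0$ and one from each other set. This happens with probability $\Omega(1)$.

Write the coefficient vector of a kept equation as $\alpha+i+j$. Here the *anchor* $\alpha$ is the part on $V_0$, $i$ is the part on $V_1\cup\dots\cup V_b$, and $j$ is the rest. The three parts are independent and uniform, and each of $i,j$ has $m$ possible values. Let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. Put $u_i=\chi(\langle i,s\rangle)$ and $v_j=\chi(\langle j,s\rangle)$. In the planted model,

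$$
\mathbb E[\chi(y)\mid s,\alpha,i,j]=\tfrac12\,\chi(\langle\alpha,s\rangle)\,u_iv_j. \tag{3}
$$

*Subgroups of anchors.* We sample an additive subgroup $\Gamma\subset\mathbb F^{V_0}$ of size $q$ whose nonzero elements all have weight $\ell$.

In case (b), take the line spanned by a uniform anchor. In case (a), let $G=\mathbb F_2^{\log_2q}$. Choose uniformly random disjoint sets $P_z\subset V_0$ of size $2\ell/q$, one for each $z\in G\setminus\{0\}$, and take

$$
\Gamma=\Big\{\textstyle\sum_{z\ne0}\langle c,z\rangle\mathbf 1_{P_z}:\ c\in G\Big\}.
$$

Each nonzero $c$ selects $q/2$ of the sets, giving weight $\ell$. In both cases, by symmetry, every anchor is equally likely to belong to $\Gamma$.

*The algorithm.* For each batch, draw a fresh $\Gamma$ and a uniformly random character $\psi:\Gamma\to\{\pm1\}$. For each of the $T$ atoms, draw $\alpha$ uniformly from $\Gamma\setminus\{0\}$. Take the next unused equation with anchor $\alpha$, and output

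$$
-\psi(\alpha)\chi(y)\,e_{ij}.
$$

*The output law.* Suppose first that each anchor has an unlimited supply of equations. In the null model, the atoms are independent and uniform. In the planted model, condition on $s$, $\Gamma$, and $\psi$. By (3), the atoms are independent with law $\nu_\beta$, where

$$
\beta=-\frac1{2(q-1)}\sum_{\alpha\in\Gamma\setminus\{0\}}\psi'(\alpha),\qquad\psi'(\alpha):=\psi(\alpha)\chi(\langle\alpha,s\rangle).
$$

Given $s$ and $\Gamma$, the character $\psi'$ is uniform, independently across batches. With probability $1/q$ it is trivial, and $\beta=-1/2$. Otherwise it sums to zero over $\Gamma$, and $\beta=\gamma$. The batches thus have exactly the claimed law.

*The supply suffices.* The number $A$ of anchors satisfies $\Omega(N^\ell)\le A\le N^\ell q^\ell\le N^{\ell+1/5}$. The number of sampled subgroups containing a given anchor is binomial with mean $N^\ell(q-1)/A=O(q)$. By Chernoff and union bounds, with probability $1-o(1)$ every anchor is requested at most

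$$
Tq\log^2N\le(BH)^3\log^2N\le N^{0.15}\log^2N
$$

times. The supply of each anchor is binomial with mean $\Omega(N^{0.3})$. So with probability $1-o(1)$ no supply runs out, and the algorithm agrees with its unlimited-supply version. ∎

### C.3 Step 2: Bounding the Misspecification

Define $\bar\theta=\frac{\operatorname{artanh}\gamma}{2\gamma}\,\theta^\circ$. The coefficient lies in $[1/2,1]$, so $\bar\theta\in\Theta$.

**Lemma C.2.** In $I(\theta^\circ,\Xi)$:

1. The expert's action distributions do not depend on earlier tokens.
2. We have $\pi^\star=\pi_{\bar\theta}$ whenever $\xi\notin\Xi$. The remaining contexts have probability $1/q\le1600/(BH)$, so $\mathsf{OPT}\le3200/(BH)$.
3. The set $S=\{(x,a):2^H\pi_{\bar\theta}(a\mid x)\ge20000\}$ satisfies $\mathbb P^{\pi^\star}(S)\ge0.99$.

**Proof.** The context determines $\beta$. By Bayes' rule, the tokens are independent given $x$, with

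$$
\pi^\star_h(a_h\mid x)\propto\prod_{t=1}^L\big(1+\beta a_h\langle\theta^\circ,x_{h,t}\rangle\big).
$$

This proves item 1. For $z=\pm1$, we have $1+\gamma z=\sqrt{1-\gamma^2}\,e^{z\operatorname{artanh}\gamma}$. Since $B/L=2\gamma$, the product at $\beta=\gamma$ is proportional to $\exp\langle\bar\theta,\phi(x,a_{1:h})\rangle$. This proves item 2.

For item 3, condition on $\xi\notin\Xi$, and write $x_h=(x_{h,t})_t$. The pairs $(x_h,a_h)$ are i.i.d. Put

$$
p_\pm=\nu_{\pm\gamma}^{\otimes L},\qquad \bar p=\frac{p_++p_-}2,\qquad f=\frac{p_+-p_-}{p_++p_-}.
$$

Then $x_h\sim\bar p$ and $2\pi_{\bar\theta,h}(a_h\mid x)=1+a_hf(x_h)$. By Jensen's inequality,

$$
\Big(\mathbb E(1+a_hf)^{-1/2}\Big)^2=\Big(\mathbb E_{\bar p}\tfrac{\sqrt{1+f}+\sqrt{1-f}}2\Big)^2\le\frac{1+\sum\sqrt{p_+p_-}}2=\frac{1+(1-\gamma^2)^{L/2}}2\le e^{-L\gamma^2/8}.
$$

The last step uses $L\gamma^2\le1$. By (2), $\mathbb E(2^H\pi_{\bar\theta}(a\mid x))^{-1/2}\le e^{-12.5}$. Markov's inequality now gives $\mathbb P^{\pi^\star}(S^c)\le1/q+\sqrt{20000}\,e^{-12.5}\le0.01$. ∎

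### C.4 Step 3: From Policies to Tests

**Lemma C.3.** From any online learner using $n$ episodes, one can build a test that uses $n'=n+10^4$ batches and has polynomial overhead. With $Z=1000q(n')^2$, it satisfies:

1. On null batches, it accepts with probability at most $0.001$, whatever parameter set the learner is given.
2. Suppose that for every $\Xi$, the learner achieves $D_{\mathsf{TV}}\le0.9$ on $I(\theta^\circ,\Xi)$ with probability at least $2/3$. Then the test accepts $\theta^\circ$-batches with probability at least $0.66$.

**Proof.** Convert each batch into a trajectory by drawing a uniform tag and uniform tokens and setting $x_{h,t}=a_hw_{h,t}$. Give $n$ of these to the learner, revealing $a_h$ at step $h$ whatever actions it executes. If it exceeds its resource bounds or returns an invalid sampler, use a fixed default. Let $\widehat\pi$ be the result.

Run one *trial* on each remaining trajectory $(x,a)$. For each $h$, let $\widetilde p_h$ be the fraction of $J=10^5H^2$ fresh draws from $\widehat\pi_h(\cdot\mid x,a_{1:h-1})$ that equal $a_h$. The trial succeeds if

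$$
\widetilde W:=\prod_{h=1}^H2\widetilde p_h\ge100.
$$

The test accepts if at least $3.5\%$ of the trials succeed.

*Null batches.* The tokens are uniform and independent of $x$. Given the past and the draws at step $h$, the factor $2\widetilde p_h$ has mean one. Hence $\mathbb E\widetilde W=1$, and each trial succeeds with probability at most $0.01$. Given $\widehat\pi$ the trials are independent, so Hoeffding's inequality bounds the acceptance probability by $e^{-12.5}$.

*Planted batches.* Compare the simulated trajectories with $n'$ trajectories from $I(\theta^\circ,\Xi)$, where $\Xi=\sigma^{-1}([Z/q])$ for a uniform permutation $\sigma$ of $[Z]$. The real bias is determined by $\sigma(\xi)$. The simulated bias can be viewed as determined in the same way by an independent uniform element of $[Z]$. The two experiments agree conditionally on there being no repeats among the tags or among these elements. Their total variation distance is therefore at most $(n')^2/Z\le0.001$.

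It remains to analyze the real instance. By Lemma C.2(1), the test simulates online access correctly. Fix $\widehat\pi$ with $D_{\mathsf{TV}}\le0.9$, so that $\min(\mathbb P^{\widehat\pi},\mathbb P^{\pi^\star})$ has mass at least $0.1$. Put $p_h=\widehat\pi_h(a_h\mid x,a_{1:h-1})$ and $W=\prod_h2p_h$. We remove three sets:

- $S^c$ has $\mathbb P^{\pi^\star}$-mass at most $0.01$.
- $S\cap\{W<200\}$ has $\mathbb P^{\widehat\pi}$-mass at most $0.01$, because $S$ contains at most $2^H/20000$ sequences for each context.
- $\{\min_hp_h<1/(100H)\}$ has $\mathbb P^{\widehat\pi}$-mass at most $0.01$, by a union bound over steps.

So with $\mathbb P^{\pi^\star}$-probability at least $0.07$, we have $W\ge200$ and $\min_hp_h\ge1/(100H)$. Given such a trajectory, the ratios $\widetilde p_h/p_h$ are independent, with mean one and variance at most $10^{-3}/H$. Thus $\operatorname{Var}(\widetilde W/W)\le e^{0.001}-1$. By Chebyshev's inequality, $\widetilde W\ge W/2$ with probability at least $0.99$.

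Each trial therefore succeeds with probability at least $0.06$. By Hoeffding's inequality, the overall acceptance probability is at least $\frac23(1-e^{-12.5})-0.001\ge0.66$. ∎

### C.5 Putting Everything Together

Suppose a learner has the guarantee in Theorem 3.2. Choose the parameters as follows.

- For fixed $H$, take $\mathbb F=\mathbb F_2$ and an integer $b\ge3/\delta$ with $b\equiv1\pmod q$.
- For growing $H$, take $b=\lceil3/\delta\rceil$, any rational $0<\zeta<1/(10b^2)$, $H=\lfloor N^{\zeta b}\rfloor$, and $\mathbb F=\mathbb F_q$.

In both cases Lemma C.1 applies for large $N$, and $N^b\le m\le N^{b+0.1}$. In the second case this gives $m^{\zeta/2}\le H\le m^\zeta$.

Since $\delta b\ge3$, we have $m^{2-\delta}\le N^{2b-2.8}=N^{\ell-0.8}$. So Lemma C.1 supplies enough batches for the test of Lemma C.3. The set $\Theta_m$ contains $0$ and $uv^\top$, and by Lemma C.2(2) the learner's guarantee applies to every $I(uv^\top,\Xi)$.

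The resulting algorithm runs in time $\mathrm{poly}(N)$ and uses $N^{\ell+1/2}=N^{(k-1)/2}$ equations. It distinguishes planted from null with advantage at least $0.659-o(1)$, contradicting Assumption 3.1.

Finally, a learner with factor $BH/20000$ would achieve $D^2_{\mathsf H}\le0.01+0.16$ on the instances in the theorem, and hence $D_{\mathsf{TV}}\le0.9$. ∎

## D Proof of Theorem 4.1 (Quadratic Threshold)

Let $q$ now be the power of two in $(B\sqrt H/20,\,B\sqrt H/10]$, so that $q\ge64$. Set

$$
b=\frac q2-1,\quad k=2(q-1)=4b+2,\quad m=N^b,\quad\delta=\frac1{4b},\quad\kappa=1-\frac2q,\quad\lambda=\frac B{q-1}.
$$

Write binary equations multiplicatively. The secret is $s\in\{\pm1\}^N$, and $s_P=\prod_{i\in P}s_i$. A planted equation is a uniform $k$-set $P$ with a label $y$ that equals $s_P$ with probability $1-1/q$. Let $u=s^{\otimes b}$ and $\theta^\circ=uu^\top\in\Theta_m$.

**Generating samples.** Let $G=\mathbb F_2^{\log_2q}$. Given $(P,y)$, split $P$ at random into pairs $P_z$ indexed by $z\in G\setminus\{0\}$, and draw a uniform character $\psi$ of $G$. The context is $x=((P_z)_z,\psi)$.

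For $c\ne0$, let $A_c$ be the union of the $b$ pairs with $\langle c,z\rangle=0$. Listing its $2b$ elements in order identifies $A_c$ with a matrix entry, and $\theta^\circ_{A_c}=s_{A_c}$. Define

$$
\phi(x,a_{1:h})=a_h\varphi(x),\qquad\varphi(x)=-\lambda\sum_{c\ne0}\psi(c)\,e_{A_c}.
$$

Then $\|\phi\|_1\le B$. Draw the tokens independently with $\Pr[a_h=a]\propto e^{\lambda ya}$.

**Bounding the misspecification.** For $c\neq0$,

$$
s_Ps_{A_c}=\prod_{z:\langle c,z\rangle=1}s_{P_z}.
$$

The right side is a character of $G$ as a function of $c$. Its product with $\psi$ is nontrivial with probability $1-1/q$, and then $\langle\theta^\circ,\varphi(x)\rangle=\lambda s_P$. If also $y=s_P$, the tokens are drawn from $\pi_{\theta^\circ}$. Hence $D_{\mathsf{TV}}(\mathbb P^{\pi^\star},\mathbb P^{\pi_{\theta^\circ}})\le2/q$ and $\mathsf{OPT}\le80/(B\sqrt H)$.

**From policies to tests.** With probability at least $2/3$, a learner with factor $B\sqrt H/4000$ achieves $D^2_{\mathsf H}\le0.03$, and so $D_{\mathsf{TV}}\le0.18$.

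We have $10/\sqrt H\le\lambda\le1$ and $\tanh\lambda\ge\lambda/2$. By Hoeffding's inequality, the majority of the expert's tokens differs from $s_P$ with probability at most $1/q+e^{-12.5}\le0.02$. On a fresh equation, the majority of a rollout from $\widehat\pi$ therefore differs from $y$ with probability at most $0.02+0.18+1/q<1/4$.

In the null model, $y$ is independent of the context, so this probability is $1/2$. Estimating it on $10^4$ fresh equations distinguishes the models with advantage greater than $1/2$. The number of equations used is $m^{2+\delta}+10^4=N^{2b+1/4}+10^4\le N^{(k-1)/2}$ for large $N$. This contradicts Assumption 3.1(a). ∎

## E Proof of Theorem 5.1 (Oracle Barrier)

Use the parameters of Appendix C. Draw $\theta^\circ$ uniformly from $\{\pm1\}^d$, and set

$$
K=\{\theta:\|\theta\|_\infty\le1,\ \|\theta\|_2\le\sqrt m\},\qquad\Theta=\mathrm{conv}(K\cup\{\theta^\circ\}).
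$$

**Entropy.** Each point of $\Theta$ has the form $\lambda\theta^\circ+\theta'$ with $\lambda\in[0,1]$ and $\theta'\in K$. At most $16m/r^2$ entries of $\theta'$ exceed $r/4$ in magnitude. Set the others to zero, and round these entries and $\lambda$ to a grid of mesh $r/4$. This gives an $r/2$-cover of log-cardinality $O(mr^{-2}\log(2d/r))$. Moving its centers into $\Theta$ shows that $\Theta$ has entropy $m$.

Now apply the test of Lemma C.3 to the learner. By (2) and the hypotheses, its $n'$ batches satisfy $n'T^2/d\le10^{-3}$.

**Step 1: The data form a forest.** Consider the bipartite multigraph on batches and coordinates, with one edge for each atom. The coordinates of the atoms are independent and uniform, regardless of $\theta^\circ$.

A cycle through $j$ batches is specified by those batches and two atoms in each. It requires $j$ independent coincidences of probability $1/d$ each. So a cycle exists with probability at most $\sum_{j\ge1}(n'T^2/d)^j\le0.002$.

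By counting spanning trees, the expected number of connected sets of $j$ batches is at most

$$
\binom{n'}j\,j^{j-2}\,(T^2/d)^{j-1}\le en'(e/1000)^{j-1}.
$$

For $j=\lceil\log d\rceil+1$, this is at most $0.001$. Thus, with probability at least $0.997$, the graph is a forest whose components each contain at most $R=T\lceil\log d\rceil$ coordinates. Call this event $\mathcal E$.

**Step 2: The posterior is centered.** Fix coordinates for which $\mathcal E$ holds. Relative to the uniform law, the joint density of $\theta^\circ$ and the signs of the atoms is $\prod_\tau F_\tau$, where

$$
F_\tau=\mathbb E_\beta\prod_{w\in\text{batch }\tau}\big(1+\beta\langle\theta^\circ,w\rangle\big).
$$

The coordinates within a batch are distinct and $\mathbb E\beta=0$. So averaging $F_\tau$ over all but one of its coordinates of $\theta^\circ$ gives $1$.

Root a component at any coordinate $i$, and average out its batches from the leaves inward. The result is $1$ for either value of $\theta^\circ_i$ and for all signs. It follows that:

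- The signs are uniform, exactly as for null batches.
- Given the data, the restrictions of $\theta^\circ$ to different components are independent, and every coordinate has mean zero.

For any $g\in\mathbb R^d$, a component $C$ contributes at most $\sqrt R\,\|g_C\|_2$ in magnitude to $\langle g,\theta^\circ\rangle$. Hoeffding's inequality gives

$$
\Pr\big[\langle g,\theta^\circ\rangle>\sqrt m\,\|g\|_2\ \big|\ \text{data}\big]\le e^{-m/(2R)}\le e^{-200U},\qquad U:=\frac m{(BH)^2\log d}\ge1. \tag{4}
$$

**Step 3: The oracle hides the vertex.** Run the test with the projection oracle for $K$ in place of $\Theta$. Its queries are then determined by the data and its own coins.

For a query $y$, let $p$ be the projection of $y$ onto $K$, and let $g=y-p$. The support function of an intersection is the infimal convolution of the support functions, so

$$
\langle g,p\rangle=\max_{\theta\in K}\langle g,\theta\rangle=\min_{g=g'+g''}\big\{\|g'\|_1+\sqrt m\,\|g''\|_2\big\}.
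$$

Fix a minimizing decomposition. We always have $\langle g',\theta^\circ\rangle\le\|g'\|_1$. Applying (4) to $g''$ shows that $\langle g,\theta^\circ\rangle\le\langle g,p\rangle$ except with probability $e^{-200U}$. In that case $\langle y-p,\theta-p\rangle\le0$ for all $\theta\in\Theta$, so $p$ is also the projection onto $\Theta$.

There are at most $e^U$ queries. On $\mathcal E$, the runs with the two oracles therefore coincide except with probability $e^{-199}$.

**Putting everything together.** By Step 2 and Lemma C.3(1), the probability that $\mathcal E$ holds and the run with $K$ accepts is at most $0.001$. Averaged over $\theta^\circ$, the run with the true oracle thus accepts with probability at most $0.001+0.003+e^{-199}<0.66$.

By Lemma C.3(2), there are $\theta^\circ$ and $\Xi$ for which the learner achieves $D_{\mathsf{TV}}\le0.9$ with probability less than $2/3$. By Lemma C.2(2), this instance has $\mathsf{OPT}\le3200/(BH)$. ∎
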